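# Particle Collapse under the Collision-Smoothed Energy Score

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately $M$ equally weighted particles, fitted with the collision-smoothed energy score of Wasserstein Causal Forests, recover a law of quantile vectors and its expected distances to benchmarks. For compactly supported densities on a $K$-point grid and any fixed positive smoothing level, every bounded stationary cloud with small energy divergence $e^{-L}$ has transport error of exact order $L^{-1}$ and reference error of exact order $L^{-K-1}$. For optimal clouds, $L$ is determined by the edges and masses of the target's modes. One mode whose density vanishes to order $\beta$ gives $L\asymp M^{1/(K+1+2\beta)}$. Two or more separated modes give $L\asymp\log M$ for almost every choice of masses, so exact optimization with infinite data is far less accurate than random sampling. When $K=1$, the $M$ particles occupy only $\asymp L$ distinct locations. Smoothing at level $O(M^{-1/K})$ restores the optimal transport rate, and this threshold is sharp up to a logarithm.

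## 1 Introduction

Wasserstein Causal Forests (WCF; Souto, 2026) describe each treatment arm by a cloud of $M$ quantile vectors. The cloud minimizes an energy score in which the distance $|p-q|$ is replaced by $(|p-q|^2+\varepsilon^2)^{1/2}-\varepsilon$, so that gradients exist when particles coincide. It is then used to evaluate unsmoothed quantities, notably the expected distance to a benchmark distribution.

The replacement looks harmless. Souto (2026) proves that the smoothed score is strictly proper and, for fixed $\varepsilon$ and growing $M$, gives conditions for consistency in transport distance. No transport rate is given. This leaves a basic question: with unlimited data and perfect optimization, do the particles reproduce the law and its reference distances at least as well as $M$ random draws?

In general they do not. Each particle is a critical point of the difference between the target's potential and the cloud's potential. Smoothing makes this difference analytic, and a bounded analytic function with many well-spread critical points must be extremely flat. Equal weights limit how flat it can be, because a mode of mass $1/2$ cannot be matched by an odd number of particles. The particles must therefore share a small critical set. A mismatch of half a particle is enough to reorganize the entire cloud.

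The paper contributes 1. a two-sided relation between energy divergence, transport error, and reference error for stationary clouds, 2. exact orders for optimal clouds, in every dimension, for mixtures with separated modes, and 3. the smoothing schedule that removes the loss.

**Related work.** Unsmoothed energy minimizers are the support points of Mak and Joseph (2018). Colasanto et al. (2026) give sharp quantization rates for power kernels and compare energy and Wasserstein distances. Li (2026) shows that support points can leave a convex support. For smooth kernels, Xu et al. (2022), Chen et al. (2025), and Logarajah et al. (2026) give guarantees for optimal, stationary, or locally optimal particles in kernel discrepancy or for integrands in the kernel's Hilbert space. Those guarantees are compatible with the results below, where the energy divergence is also small. The new conclusion is that optimality itself forces a large error in transport distance and in reference distances.

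Analyticity is known to produce discrete equilibria (Fellner and Raoul, 2010). The closest precedent is Polyanskiy and Wu (2020), who count zeros of an analytic function to show that the nonparametric maximum likelihood estimator of a subgaussian normal mixture has logarithmically many atoms. The counting idea is borrowed from them. There the sparsity is caused by sampling noise. Here it arises at the population level from equal weights, and it comes with matching bounds in all dimensions.

The edge obstruction adapts the argument of Bernstein (1937) for equal-weight quadrature. The matching constructions use Gilboa and Peled (2017) and Dai and Feng (2019). The upper bounds follow the usual deconvolution argument (see Nguyen, 2013), and the use of a Remez inequality together with a covering bound follows Yomdin (2011).

## 2 Targets and Particle Fit

### 2.1 Laws, clouds, and reference error

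Fix an arm and a covariate value, and let $P$ be the law of the unit-level quantile vector. Multiplying coordinate $k$ by the square root of its quadrature weight turns the grid Wasserstein distance into the Euclidean distance on $\mathbb R^K$. The monotone vectors then form a closed convex cone $\mathcal Q_K$ with nonempty interior.

A *cloud* is a law $\nu=M^{-1}\sum_{m=1}^M\delta_{p_m}$, with repetitions allowed. Put $\sigma=P-\nu$ and, for $\varepsilon\ge0$,

$$
V_\varepsilon(q)=\int(|q-z|^2+\varepsilon^2)^{1/2}\,d\sigma(z),\qquad D_\varepsilon=-\int V_\varepsilon\,d\sigma .
$$

The divergence $D_\varepsilon$ is twice the excess expected score of $\nu$ (Souto, 2026, Proposition A.1). The number $V_0(q)$ is the true minus the fitted expected distance to the benchmark $q$. Accuracy is measured by the 1-Wasserstein distance $\mathcal W_1=\mathcal W_1(P,\nu)$ between the two laws and by the reference error

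$$
\mathcal R=\sup\{|V_0(q)|:q\in\operatorname{conv}\operatorname{supp}P\}.
$$

For compactly supported $P$, independent sampling gives $\mathbb E\mathcal R=O(M^{-1/2})$, by the standard bound for a Lipschitz class with a finite-dimensional parameter.

### 2.2 Optimal and stationary clouds

A cloud is *optimal in* a closed convex set $\mathcal C$ if it minimizes $D_\varepsilon$ among $M$-particle clouds in $\mathcal C$. The main cases are $\mathcal C=\mathcal Q_K$ and its compact subsets. For $\varepsilon>0$,

$$
\frac{\partial D_\varepsilon}{\partial p_m}=\frac2M\nabla V_\varepsilon(p_m).
$$

Up to sign, $\nabla V_\varepsilon(p_m)$ is the population mean of the WCF boosting target. At a local minimum it vanishes for every particle in the interior of $\mathcal C$. Write

$$
L=\log(1/D_\varepsilon),\qquad \mathbb B_R=\{z:|z|\le R\},\quad R\ge1 .
$$

The notation $a\asymp b$ means that $a/b$ is bounded above and below by positive constants that do not depend on $M$ or on the cloud.

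## 3 Rates

### 3.1 Stationary clouds

**Theorem 1 (resolution of a stationary cloud).** Fix $\varepsilon>0$. Let $P$ have a bounded density that is supported in $\mathbb B_R$ and bounded away from zero on an open ball $B$. There are constants $A$ and $L_0$ such that every cloud in $\mathbb B_R$ with $L\ge L_0$ and

$$
|\nabla V_\varepsilon(p_m)|\le e^{-AL}\quad\text{for all }p_m\in B \tag{1}
$$

satisfies

$$
\mathcal W_1\asymp L^{-1},\qquad \mathcal R\asymp\int_B|V_0(q)|\,dq\asymp L^{-K-1}.
$$

If $K=1$ and $V_\varepsilon'$ vanishes at all but at most two of the occupied locations, then the number of occupied locations is $\asymp L$.

The number of particles does not appear. In transport distance, a stationary cloud is only as good as a grid of $L^K$ points. Since the average and maximal reference errors have the same order, a fixed fraction of the benchmarks in $B$ suffers this error.

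### 3.2 Optimal clouds

Let $B_1,\dots,B_J$ be disjoint closed balls and let $\beta\ge0$. Consider

$$
P=\sum_{j=1}^J\theta_jP_j,\qquad \theta_j>0,\qquad \frac{dP_j}{dz}\asymp\operatorname{dist}(z,\partial B_j)^\beta\ \text{ on }B_j, \tag{2}
$$

where $P_j$ is a probability law on $B_j$. No smoothness of the densities is required. With $\log(M/0)=\infty$, define

$$
d=K+1+2\beta,\qquad \Delta_M=\max_j\operatorname{dist}(M\theta_j,\mathbb Z),\qquad L_M=\min\Big\{M^{1/d},\ \log\frac M{\Delta_M}\Big\}.
$$

**Theorem 2 (exact rates).** Fix $\varepsilon>0$ and let $P$ be as in (2). For all large $M$ and every closed convex $\mathcal C\supseteq\operatorname{supp}P$, optimal clouds exist, and each satisfies

$$
\log(1/D_\varepsilon)\asymp L_M,\qquad \mathcal W_1\asymp L_M^{-1},\qquad \mathcal R\asymp L_M^{-K-1}.
$$

If $K=1$, it occupies $\asymp L_M$ distinct locations. Neither the constants nor the threshold for $M$ depend on $\mathcal C$.

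For one mode, $\mathcal R\asymp M^{-(K+1)/(K+1+2\beta)}$. This beats the Monte Carlo rate exactly when $\beta<(K+1)/2$.

For $J\ge2$, the Borel–Cantelli lemma gives $\Delta_M\ge M^{-2}$ eventually, for almost every vector of masses. Hence

$$
\mathcal W_1\asymp\frac1{\log M},\qquad \mathcal R\asymp\frac1{(\log M)^{K+1}} .
$$

In this case the loss does not require very precise optimization. Proposition A.4 shows that every cloud in $\mathbb B_R$ has $L\le C\log M$, so a gradient tolerance $M^{-A'}$, for a suitable constant $A'$, implies (1). Every such cloud that meets this tolerance has $\mathcal W_1\ge c/\log M$. For clouds with $L<L_0$, this follows from $\mathcal W_1\ge D_\varepsilon/2$.

### 3.3 Vanishing smoothing

Let $\mathcal C$ be compact and convex with nonempty interior. Let $\mathcal E(M,\varepsilon)$ be the supremum of $\mathcal W_1$ over all laws $P$ on $\mathcal C$ and their optimal clouds in $\mathcal C$.

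**Theorem 3 (choice of $\varepsilon$).** Put $h=M^{-1/K}$. For all large $M$ and all $\varepsilon\in[0,1]$,

$$
c\Big(h+\frac\varepsilon{\log M}\Big)\le\mathcal E(M,\varepsilon)\le C\Big(h+\frac\varepsilon{\log(2+\varepsilon/h)}\Big),
$$

where the constants depend only on $K$ and $\mathcal C$. If $\varepsilon\le h$ and $P$ has a bounded density, then every optimal cloud also has $\mathcal R\le C_P\,M^{-1/2-1/(2K)}$.

Thus $\varepsilon=O(M^{-1/K})$ is sufficient for the optimal worst-case transport rate, and $\varepsilon=O(M^{-1/K}\log M)$ is necessary.

## 4 Two-Arm Application

Consider a randomized experiment without covariates. Let the control law be a point mass, which its optimal cloud fits exactly, and let the treated law be $P$. The error of the plug-in reference effect at benchmark $q$ is then $-V_0(q)$. The table gives exact orders, except where $O(\cdot)$ appears. Its last row uses a compact $\mathcal C$.

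| Treated law | Smoothing | $\mathcal W_1$ | $\mathcal R$ | Locations if $K=1$ |
|---|---|---|---|---|
| One mode, edge order $\beta$ | fixed $\varepsilon>0$ | $M^{-1/d}$ | $M^{-(K+1)/d}$ | $M^{1/(2+2\beta)}$ |
| Two uniform modes of mass $1/2$, $M$ even | fixed $\varepsilon>0$ | $M^{-1/(K+1)}$ | $M^{-1}$ | $M^{1/2}$ |
| Same law, $M$ odd | fixed $\varepsilon>0$ | $(\log M)^{-1}$ | $(\log M)^{-K-1}$ | $\log M$ |
| Any of these | $\varepsilon\le M^{-1/K}$ | $M^{-1/K}$ | $O(M^{-1/2-1/(2K)})$ | $M$ |

Adding one particle to an even cloud thus changes the reference error from order $M^{-1}$ to order $(\log M)^{-K-1}$.

These statements concern the fitted law and its plug-in effects. A scalar effect calibrated by augmented inverse-propensity weighting, with a correct propensity, does not inherit the bias.

## 5 Conclusion

Strict propriety describes the best unrestricted forecast, and it can be a poor guide to the best equally weighted cloud. With fixed collision smoothing, the resolution of a stationary cloud is the reciprocal of the logarithm of its inverse energy divergence. Thin edges and unmatched mode masses keep that logarithm small. The smoothing level should therefore shrink with the particle spacing.

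The results have limits. They concern the population objective and compactly supported, full-dimensional laws. The constants in Theorems 1 and 2 deteriorate rapidly when $\varepsilon$ is small relative to the support, so they do not explain the multimodal simulation in Souto (2026), which uses $M=10$ and $\varepsilon=10^{-3}$. For $K\ge2$, the proof shows that the particles leave large holes, but not that they coincide. Gaussian tails and the logarithmic gap in Theorem 3 remain open.

## Appendix A Proofs

### A.1 What the smoothed divergence controls

Positive constants $c,C$ may change from line to line. For a signed measure $\mu$ with total mass zero and a finite first moment, put $\hat\mu(\omega)=\int e^{-i\omega\cdot z}d\mu$. The Gaussian mixture formula in the proof of Souto (2026, Proposition A.1) gives

$$
\|\mu\|_\varepsilon^2:=-\iint(|x-y|^2+\varepsilon^2)^{1/2}d\mu\,d\mu=\int|\hat\mu|^2\kappa_\varepsilon\,d\omega,
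$$

$$
\kappa_\varepsilon(\omega)=c_K|\omega|^{-K-1}\int_0^\infty e^{-\varepsilon^2|\omega|^2s-1/(4s)}s^{-(K+3)/2}ds .
$$

In particular, $D_\varepsilon=\|\sigma\|_\varepsilon^2\le D_0$. With constants depending only on $K$,

$$
c|\omega|^{-K-1}e^{-3\varepsilon|\omega|}\le\kappa_\varepsilon(\omega)\le C|\omega|^{-K-1}e^{-\varepsilon|\omega|/2}. \tag{A.1}
$$

To see this, put $u=\varepsilon|\omega|$. For the lower bound, integrate over $1\le(1+u)s\le2$. For the upper bound, use $u^2s+1/(8s)\ge u/2$.

Fourier inversion and Cauchy–Schwarz now give, for continuous $\varphi$ with $\varphi,\hat\varphi\in L^1$,

$$
\Big|\int\varphi\,d\sigma\Big|\le C\|\sigma\|_\varepsilon\Big(\int|\hat\varphi|^2|\omega|^{K+1}e^{3\varepsilon|\omega|}d\omega\Big)^{1/2}. \tag{A.2}
$$

Apply this to a Gaussian, using $3\varepsilon|\omega|\le|\omega|^2/(4t)+9\varepsilon^2t$. With $b=5\varepsilon^2+1$,

$$
\Big|\int e^{-t|z-x|^2}d\sigma(z)\Big|\le Ce^{bt}\|\sigma\|_\varepsilon\qquad(t\ge1,\ x\in\mathbb R^K). \tag{A.3}
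$$

If some particle is at distance at least $\delta$ from $\operatorname{supp}P$, centering the Gaussian there yields

$$
M^{-1}\le e^{-t\delta^2}+Ce^{bt}\|\sigma\|_\varepsilon . \tag{A.4}
$$

**Lemma A.1 (upper bounds).** Let $P$ and $\nu$ be supported in $\mathbb B_R$. For $\varepsilon\ge0$ and $0<r\le1$, put $E=e^{3\varepsilon/(2r)}\|\sigma\|_\varepsilon$. Then

$$
\mathcal W_1\le C\big(r+r^{(1-K)/2}E\big).
$$

If $P$ has a bounded density, then also $\mathcal R\le C(r^{K+1}+E)$. The constants do not depend on $\varepsilon$ or $r$.

**Proof.** Fix a Schwartz probability density $\eta$ with $\eta(0)>0$ and $\hat\eta$ supported in the unit ball. Put $\eta_r=r^{-K}\eta(\cdot/r)$.

Up to a constant, a 1-Lipschitz function on $\mathbb B_R$ is the restriction of a $C$-Lipschitz function $\phi$ supported in $\mathbb B_{2R}$. We have $\|\phi-\phi*\eta_r\|_\infty\le Cr$. By (A.2),

$$
\Big|\int\phi*\eta_r\,d\sigma\Big|\le Cr^{(1-K)/2}E\,\|\nabla\phi\|_2 .
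$$

This proves the first bound.

Now let the density be bounded. Applying (A.2) to $\eta((\cdot-x)/r)$ shows that every ball of radius $r$ has $(P+\nu)$-mass at most $C(r^K+r^{-1/2}E)$.

Let $\phi_0$ be $|x|$ times a smooth compactly supported cutoff equal to one on $\mathbb B_{2R}$. Then $V_0=\phi_0*\sigma$ on $\mathbb B_R$. Since $|x|$ is homogeneous of degree one and smooth away from zero,

$$
|\partial^\alpha\hat\phi_0(\omega)|\le C_\alpha(1+|\omega|)^{-K-1-|\alpha|}.
$$

Split $\hat\phi_0$ with a smooth cutoff $\chi(r\omega)$, where $\chi$ is supported in the unit ball and equals one on the ball of radius $1/2$. By (A.2), the low-frequency part contributes at most $CE$. After rescaling and integration by parts, the high-frequency part is a function bounded by $Cr(1+|x|/r)^{-K-1}$. Summing over a grid of balls of radius $r$ bounds its contribution by $Cr(r^K+r^{-1/2}E)$. $\square$

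### A.2 Stationary clouds leave holes

Fix $\varepsilon>0$ until Section A.5. Two published inequalities are used. Let $\Pi\neq0$ be a real polynomial of degree at most $k$, let $B'$ be a ball of radius $\rho$, and let $|\cdot|$ denote volume when applied to sets.

* **Brudnyi and Ganzburg (1973).** For measurable $S\subset B'$ with $|S|>0$, $\ \sup_{B'}|\Pi|\le(4K|B'|/|S|)^k\sup_S|\Pi|$.
* **Wongkew (1993).** The points of $B'$ within distance $r$ of $B'\cap\{\Pi=0\}$ have volume at most $C_K\,kr\rho^{K-1}$.

**Lemma A.2 (propagation of smallness).** Fix $\tau>0$ and a ball $B'\subset\mathbb B_R$. There is $\gamma>0$ such that every $g$ that is holomorphic and bounded by one on $\{x\in\mathbb C^K:|\operatorname{Im}x|<\tau\}$ satisfies

$$
\sup_{\mathbb B_R}|g|\le\Big(\sup_{B'}|g|\Big)^\gamma .
$$

**Proof.** Restrict $g$ to the complexification of a real line through the center of $B'$. This gives a bounded holomorphic function on a strip. Slit the strip along the diameter of $B'$. The harmonic measure of the slit is bounded below at real points within distance $2R$ of its center. The two-constants theorem gives the claim. $\square$

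**Lemma A.3 (holes).** In the setting of Theorem 1, there are fixed concentric closed balls $B''\subset B'\subset B$, with radii $\rho/2$ and $\rho$, and a constant $c_0>0$ with the following property. For $r=c_0/L\le\rho/2$, the set

$$
H=\{x\in B'':\operatorname{dist}(x,\operatorname{supp}\nu)>r\}
$$

has $|H|\ge|B''|/2$.

**Proof.** If $x=\xi+iy$ with $|y|<\varepsilon/2$ and $z$ is real, then

$$
\operatorname{Re}\Big\{\sum_j(x_j-z_j)^2+\varepsilon^2\Big\}\ge|\xi-z|^2+\tfrac34\varepsilon^2\ge\sum_j|x_j-z_j|^2 .
$$

Each $\partial_jV_\varepsilon/2$ is therefore holomorphic and bounded by one on this tube. Moreover,

$$
e^{-L}=-\int V_\varepsilon\,d\sigma\le2R\sup_{\mathbb B_R}|\nabla V_\varepsilon| .
$$

So for some $j$, the function $g=\partial_jV_\varepsilon/2$ satisfies

$$
|g(x_0)|\ge ce^{-L}\quad\text{at some }x_0\in\mathbb B_R. \tag{A.5}
$$

Fix $\lambda\le2^{-K-5}/K$ small enough that $B$ contains a closed ball $B'$ of radius $\rho=\lambda\varepsilon/2$. By (A.5) and Lemma A.2, there is a constant $C_1$ such that, for $k=\lceil C_1L\rceil$,

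$$
\sup_{B'}|g|\ge3\cdot2^{-k}.
$$

Let $\Pi$ be the Taylor polynomial of $g$ of degree $k$ at the center of $B'$. Cauchy's estimates along lines through the center give $|g-\Pi|\le\lambda^k$ on $B'$. Hence $\sup_{B'}|\Pi|\ge2\cdot2^{-k}$.

Choose $A$ so that $e^{-AL}\le\lambda^k$. By (1), every particle in $B'$ belongs to

$$
S=\{x\in B':|\Pi(x)|\le2\lambda^k\}.
$$

The Brudnyi–Ganzburg inequality gives $|S|\le8K\lambda|B'|\le|B''|/4$.

Suppose that $x\in B''\setminus S$ is within $r$ of a particle. That particle lies in $S$, so the segment joining them meets the zero set of the nonzero polynomial $\Pi^2-4\lambda^{2k}$. By Wongkew's bound, such points have volume at most $Ckr\rho^{K-1}$. This is at most $|B''|/4$ when $c_0$ is small. $\square$

**Proof of Theorem 1.** Lemma A.1 with $r=6\varepsilon/L$ has $E=e^{-L/4}$. It gives $\mathcal W_1\le C/L$ and $\mathcal R\le CL^{-K-1}$.

For the lower bounds, take $r$ and $H$ from Lemma A.3. Let $\psi$ be a smooth probability density supported in the unit ball, and put

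$$
\varphi=\mathbf 1_H*r^{-K}\psi(\cdot/r).
$$

This function is supported in $B'$ and vanishes at every particle. Since the density of $P$ is bounded below on $B'$,

$$
\int\varphi\,d\sigma\ge c. \tag{A.6}
$$

Its Lipschitz constant is at most $C/r$, so $\mathcal W_1\ge cr$.

To pass to reference distances, use the identity $|x|=a_K\int(1-\cos\omega\cdot x)|\omega|^{-K-1}d\omega$, where $a_K>0$. Define

$$
\Gamma=-\frac{(-\Delta)^{(K+1)/2}\psi}{a_K(2\pi)^K},\qquad u=\mathbf 1_H*r^{-2K-1}\Gamma(\cdot/r).
$$

We have $\int\Gamma=0$ and $|\Gamma(x)|\le C(1+|x|)^{-2K-1}$. Indeed, $\Gamma$ is compactly supported for odd $K$. For even $K$, it is obtained outside the support of $\psi$ by differentiating the kernel $|x|^{-K-1}$ of $(-\Delta)^{1/2}$ a total of $K$ times.

Fubini's theorem and Fourier inversion give $\varphi(z)=\int|z-q|\,u(q)\,dq$, so $\int\varphi\,d\sigma=\int uV_0$. The decay of $\Gamma$ implies

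$$
\|u\|_\infty\le Cr^{-K-1},\qquad \int_{\mathbb R^K\setminus B'}|u|\le C .
$$

Also $|V_0|\le\mathcal W_1\le C/L$ everywhere. Thus (A.6) yields

$$
c\le Cr^{-K-1}\int_{B'}|V_0|+C/L .
$$

For large $L$, it follows that $C\mathcal R\ge\int_B|V_0|\ge cL^{-K-1}$.

Finally, let $K=1$. Map the strip $|\operatorname{Im}x|<\varepsilon/2$ conformally onto the unit disc, sending the point $x_0$ of (A.5) to zero. The image of $[-R,R]$ lies in a smaller disc whose radius depends only on $R/\varepsilon$. By Jensen's formula, $g$ has at most $CL$ zeros in $[-R,R]$. This bounds the number of occupied locations from above. Conversely, a law with $N$ atoms is at transport distance at least $c/N$ from a bounded density, so $N\ge cL$. $\square$

### A.3 What equal weights cannot achieve

**Proposition A.4 (two obstructions).** Let $P$ be as in (2), with support in $\mathbb B_R$. Every $M$-particle cloud in $\mathbb B_R$ has $L\le CL_M$.

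**Proof.** Since $L_M\ge\log2$, we may assume that $L$ is large.

*Mode masses.* For $J=1$ we have $\Delta_M=0$ and there is nothing to prove in this part. Otherwise, let $4\delta$ be the smallest gap between the balls and put $t=L/(4b)$. Then $e^{bt}\|\sigma\|_\varepsilon=e^{-L/4}$.

If some particle is at distance at least $\delta$ from $\operatorname{supp}P$, then (A.4) gives $M^{-1}\le Ce^{-cL}$.

If not, each particle is within $\delta$ of exactly one ball. Let $N_j$ count the particles near $B_j$, and put

$$
\varphi_j(z)=(t/\pi)^{K/2}\int_{\operatorname{dist}(x,B_j)\le2\delta}e^{-t|z-x|^2}dx .
$$

Up to an error $Ce^{-t\delta^2/2}$, this function equals one within $\delta$ of $B_j$ and zero within $\delta$ of the other balls. By (A.3), $|\int\varphi_j\,d\sigma|\le Ct^{K/2}e^{-L/4}$. Hence $|\theta_j-N_j/M|\le Ce^{-cL}$ for every $j$.

In both cases $\Delta_M/M\le Ce^{-cL}$, so $L\le C\log(M/\Delta_M)$.

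*Edges.* The function $\hat\sigma$ is $2R$-Lipschitz. If $|\hat\sigma(\omega)|=y$, then $|\hat\sigma|\ge y/2$ on a ball of radius $y/(4R)$ around $\omega$. By (A.1), $y^{K+2}\le Ce^{C|\omega|-L}$. So, for some $a>0$,

$$
|\hat\sigma(\omega)|\le e^{-aL}\qquad(|\omega|\le aL). \tag{A.7}
$$

Let $z_*$ be the largest first coordinate on $\operatorname{supp}P$, and put

$$
\zeta(z)=1+\sin(z_1/R)-\sin(z_*/R).
$$

Then $|\zeta|\le3$ everywhere, $\zeta\ge-1$ on $\mathbb B_R$, and $\zeta\le1$ on $\operatorname{supp}P$. A cap of height $s$ has volume of order $s^{(K+1)/2}$, so (2) gives

$$
P(\zeta\ge1-s)\asymp s^{d/2}\qquad(0<s\le2). \tag{A.8}
$$

Let $G$ be a polynomial of degree at most $j$ with $|G|\le3$ on $[-1,1]$. Chebyshev's growth bound gives $|G|\le3\cdot6^j$ on $[-3,3]$. Thus $G(\zeta)$ is a trigonometric polynomial with at most $2j+1$ terms, frequencies at most $j$, and coefficients at most $3\cdot6^j$. By (A.7), there is $c_1>0$ such that

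$$
\Big|\int G(\zeta)\,d\sigma\Big|\le e^{-aL/2}\qquad(j\le c_1L). \tag{A.9}
$$

Let $T_k$ be the Chebyshev polynomial and put

$$
F_k(x)=\frac{1-T_k(x)}{k^2(1-x)},\qquad F_k(\cos\vartheta)=\Big(\frac{\sin(k\vartheta/2)}{k\sin(\vartheta/2)}\Big)^2 .
$$

On $[-1,1]$ we have $0\le F_k\le\min\{1,\,2/(k^2(1-x))\}$. On $[1-k^{-2},\infty)$ we have $F_k\ge4/\pi^2$, using convexity of $T_k$ for $x\ge1$.

Fix an integer $\ell>d/2+1$. Dyadic summation in (A.8) gives

$$
\int F_k(\zeta)^\ell\,dP\asymp k^{-d},\qquad \int(1-\zeta)F_k(\zeta)^\ell\,dP\le Ck^{-d-2}.
$$

For a sufficiently large constant $A_1\ge1$, therefore,

$$
\int(\zeta-1+A_1k^{-2})F_k(\zeta)^\ell\,dP\ge k^{-d-2}.
$$

Take $k=\lfloor c_1L/\ell\rfloor$. By (A.9), the same integral against $\nu$ is positive. Hence some particle has $\zeta>1-A_1k^{-2}$. For $k'=\lfloor k/\sqrt{A_1}\rfloor$, this particle has $F_{k'}(\zeta)\ge4/\pi^2$. A second use of (A.9) gives

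$$
\frac{(4/\pi^2)^\ell}M\le\int F_{k'}(\zeta)^\ell\,d\nu\le Ck^{-d}.
$$

Thus $L\le CM^{1/d}$. $\square$

### A.4 Construction and confinement of optimal clouds

The following cubature theorem is due to Dai and Feng (2019); for the circle, see also Gilboa and Peled (2017). Let $w$ be a probability density on the sphere $S^K$ that is doubling, meaning that doubling the radius of a cap multiplies its mass by at most a constant. There is $C_w$ such that, for every $k\ge1$ and every integer

$$
N\ge\frac{C_w}{\min_x w(\operatorname{cap}(x,1/k))},
$$

some $N$ equally weighted points integrate all polynomials of degree at most $k$ exactly against $w$.

**Proposition A.5 (competitors).** Let $P$ be as in (2). There is $\gamma_0>0$ such that, for large $M$, the minimum of $\|\sigma\|_\varepsilon$ over clouds in $\operatorname{supp}P$ is at most

$$
\min\Big\{C\big(e^{-cM^{1/d}}+\Delta_M/M\big),\ M^{-1-\gamma_0}\Big\}.
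$$

**Proof.** *First bound.* Choose integers $M_j$ summing to $M$ with $|M_j-M\theta_j|\le J\Delta_M$. If $J\Delta_M<1$, the nearest integers work. Otherwise, round each number up or down so as to preserve the sum. Put $P'=\sum_j(M_j/M)P_j$, so that $\|P-P'\|_{\rm TV}\le C\Delta_M/M$.

Identify $B_j$ with the unit ball, and let $f_j$ be the density of $P_j$. The weight $w(x,y)=f_j(x)|y|/2$ on $S^K$ projects to $P_j$. It is comparable to $|y|^{2\beta+1}$, so it is doubling and its caps of radius $1/k$ have mass at least $ck^{-d}$. Apply the cubature theorem with $M_j$ nodes in each mode and project. This gives a cloud $\nu'$ in $\operatorname{supp}P$ that agrees with $P'$ on polynomials of degree at most $k=\lfloor cM^{1/d}\rfloor$.

Take $R$ with $\operatorname{supp}P\subset\mathbb B_R$. The Taylor series of $(s+\varepsilon^2)^{1/2}$ at $s=4R^2$ converges geometrically on $[0,4R^2]$. Substituting $s=|x-y|^2$ shows that

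$$
\|P'-\nu'\|_\varepsilon\le Ce^{-ck}. \tag{A.10}
$$

The triangle inequality proves the first bound.

*Second bound.* We move some particles of $\nu'$ slightly. Let $\Phi$ consist of the real functions

$$
\phi(x)=\int(e^{i\omega\cdot x}-1)\xi(\omega)\kappa_\varepsilon(\omega)\,d\omega,\qquad \xi(-\omega)=\overline{\xi(\omega)},\quad \|\xi\|_{L^2(\kappa_\varepsilon)}\le1 .
$$

Then $\|\mu\|_\varepsilon=\sup_{\phi\in\Phi}\int\phi\,d\mu$. By (A.1) and Cauchy–Schwarz, the first and second derivatives of these functions are holomorphic and uniformly bounded on $|\operatorname{Im}x|<\varepsilon/8$.

Fix a closed ball $B$ in the interior of $B_1$, and let $B/2$ and $B/4$ be its concentric contractions. For the particles $p_m$ of $\nu'$, put

$$
X(\phi)=M^{-1}\sum_{p_m\in B}|\nabla\phi(p_m)| .
$$

Lemma A.1 and (A.10) give $\mathcal W_1(P',\nu')\le CM^{-1/d}$. Testing with $|\nabla\phi|$ times a Lipschitz cutoff gives

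$$
\int_{B/2}|\nabla\phi|\le C\{X(\phi)+M^{-1/d}\}.
$$

Since $\nabla\phi$ is uniformly Lipschitz, $\sup_{B/4}|\nabla\phi|\le C(\int_{B/2}|\nabla\phi|)^{1/(K+1)}$. Lemma A.2 extends a power of this bound to $\mathbb B_R$. Together with $\|P-P'\|_{\rm TV}\le C/M$, this gives, for some $\gamma_1>0$,

$$
\int\phi\,d(P-P')\le CM^{-1}\{X(\phi)+M^{-1/d}\}^{\gamma_1}. \tag{A.11}
$$

Move each $p_m\in B$ by a vector $v_m$ with $|v_m|\le s=M^{-2/3}$. For large $M$, the resulting cloud $\nu_v$ remains in $\operatorname{supp}P$. Taylor's formula and (A.10) give

$$
\|P-\nu_v\|_\varepsilon\le\sup_{\phi\in\Phi}\Big\{\int\phi\,d(P-P')-\frac1M\sum_{p_m\in B}v_m\cdot\nabla\phi(p_m)\Big\}+C(s^2+e^{-ck}).
$$

The expression in braces is affine in $v$ and is linear and weakly continuous in $\xi$. Both variables range over compact convex sets, with the weak topology for $\xi$. By the minimax theorem, some $v$ makes the supremum equal to

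$$
\sup_{\phi\in\Phi}\Big\{\int\phi\,d(P-P')-sX(\phi)\Big\}.
$$

If $X(\phi)\ge M^{-1/4}$, the last expression in braces is at most $C/M-M^{-11/12}<0$. Otherwise, (A.11) bounds it by $CM^{-1-\gamma_1\min(1/4,1/d)}$. Since $s^2=M^{-4/3}$, the second bound follows. $\square$

**Proof of Theorem 2.** Consider any cloud with $\|\sigma\|_\varepsilon\le M^{-1-\gamma_0}$. In (A.4), take $t=\gamma_0\log M/(2b)$ and $\delta^2=4b/\gamma_0$. The right side is at most $M^{-2}+CM^{-1-\gamma_0/2}$, which is smaller than $M^{-1}$ for large $M$. Every particle is therefore within the fixed distance $\delta$ of $\operatorname{supp}P$.

By Proposition A.5, the minimization may thus be restricted to $\mathcal C\cap\mathbb B_R$, with $R$ independent of $M$ and $\mathcal C$. Optimal clouds exist by compactness, and all of them lie in $\mathbb B_R$. Propositions A.4 and A.5 give $L\asymp L_M$, which tends to infinity.

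Choose an open ball $B$ whose closure lies in the interior of $B_1$. Its points are interior to $\mathcal C$, so (1) holds with zero on the left. For $K=1$, the boundary of $\mathcal C$ has at most two points. Theorem 1 gives the remaining assertions. $\square$

### A.5 Smoothing that depends on the particle count

**Proof of Theorem 3.** Lift $P$ to $[0,1]$ along a $1/K$-Hölder curve that fills a cube containing $\mathcal C$. Cut the lifted law into $M$ consecutive pieces of equal mass, splitting atoms if necessary. By concavity, the diameters of their images sum to at most $CM^{1-1/K}$.

Draw one particle $Z_m$ independently from each piece, and let $Z_m'$ be an independent copy. Then

$$
\mathbb ED_0=M^{-2}\sum_m\mathbb E|Z_m-Z_m'|\le Ch^{K+1}.
$$

Since $D_\varepsilon\le D_0$, every optimal cloud has $\|\sigma\|_\varepsilon\le Ch^{(K+1)/2}$.

Put $u=\varepsilon/h$ and $r=h+6\varepsilon/\log(2+u)$. If $r>1$, the upper bound is trivial. Otherwise, Lemma A.1 gives

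$$
\mathcal W_1\le Cr\big\{1+(h/r)^{(K+1)/2}(2+u)^{1/4}\big\}\le Cr,
$$

because $r/h\ge c(2+u)^{1/4}$. If $\varepsilon\le h$ and the density is bounded, the same lemma with $r=h$ gives $\mathcal R\le Ch^{(K+1)/2}$.

For the lower bound, the uniform law on $\mathcal C$ is at transport distance at least $ch$ from every law with $M$ atoms.

Next, let $\varepsilon>0$. Fix a law $P^\circ$ with two uniform modes inside $\mathcal C$ and masses $\sqrt2-1$ and $2-\sqrt2$. For these masses, $\Delta_M\ge c/M$, so $L_M\asymp\log M$. Contract $P^\circ$ by the factor $\varepsilon$ about a point $x_0\in\mathcal C$.

After rescaling, an optimal cloud for the contracted law is optimal for $P^\circ$, with smoothing level one, in the set $x_0+(\mathcal C-x_0)/\varepsilon\supseteq\mathcal C$. The constants in Theorem 2 do not depend on this set. Scaling back gives $\mathcal W_1\ge c\varepsilon/\log M$. $\square$
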